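# Online Arbitration with Many Constraints: A Combinatorial Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

An arbitrator keeps a policy within sliding-window budgets by replacing some of its actions with a safe action. We determine when this can be done competitively for an unlimited number of constraints drawn from a given class. In our model, the arbitrator knows the constraints, sees the costs of each proposed action before deciding, and earns one unit per action kept. All constraints share a cost limit $c_0$ and a window of length at least $1/c_0^2$. A competitive ratio of $1/c_0$ is then trivial.

For binary costs, we prove a dichotomy: the optimal ratio of a class is either $O(\log(1/c_0))$ or $\Theta(1/c_0)$. The first case holds exactly when a combinatorial parameter, the dividing dimension, is finite. This condition is strictly stronger than finite VC dimension and strictly weaker than finite Littlestone dimension. For costs in $[0,1]$, a ratio of $o(1/c_0)$ is attainable exactly when the dimension is finite at every scale.

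## Introduction

Online policies often have to respect limits on their average cost over every recent period. Kveton et al. (2008a) enforce such a limit by *arbitration*, which overrides the policy with an action of zero cost. Their learner competes with arbitrated experts, so its guarantee is only useful if arbitration preserves reward. They ask how the quality of arbitration deteriorates when there are multiple constraints.

Online packing gives an answer in terms of the number $m$ of constraints. For binary costs and large budgets, an arbitrator can stay within a factor $O(\log m)$ of the offline optimum. This says nothing when there is a quota for every member of a very large family, such as every range of an attribute. In prediction problems, the analogous term $\log m$ is replaced by the VC or Littlestone dimension, which identifies the learnable classes. We give such a characterization for arbitration. Neither classical dimension is the right one.

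We make three contributions. First, we define the dividing dimension $d$ and construct an arbitrator whose ratio does not depend on $m$. For binary costs and long enough windows, the ratio is $O((d+1)^2\log(1/c_0))$. Second, we prove converse bounds for every class. For binary costs, the ratio is at least polynomial in $\min\{d,1/c_0\}$. If $d$ is infinite, no arbitrator beats the trivial ratio by more than a constant factor. Third, we show that the worst ratio among binary classes of Littlestone dimension $L\ge2$ is $\Theta(L\log(1/c_0))$ for small $c_0$. All upper bounds assume that costs are seen before the decision. Without this, even one constraint forces a ratio of order $1/c_0$.

We begin with the model and earlier results. We then state and prove the characterization, and apply it to quotas on geometric groups. We close with the questions that remain open.

## Online arbitration

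Let $X$ be a set of *proposals*, and let $H$ be a class of cost functions $h:X\to[0,1]$. A proposal describes an action together with its context. An instance imposes a finite set of constraints $G\subseteq H$, with window $\tau$ and budget $B=c_0\tau$.

At time $t$, the policy is either idle or makes a proposal $x_t$. The arbitrator accepts it ($a_t=1$) or overrides it with the safe action ($a_t=0$). Idle steps have $a_t=0$. The offline problem is

$$
\text{maximize }\sum_{t=1}^T a_t\quad\text{subject to}\quad\sum_{i=\max\{1,t-\tau+1\}}^{t}a_i\,h(x_i)\le B\quad\text{for all }t\le T,\ h\in G. \tag{1}
$$

We denote its value by OPT.

An online arbitrator knows $X$, $G$, $\tau$ and $B$. It chooses $a_t$ from $x_1,\dots,x_t$, possibly at random, and may never violate a constraint. It has *ratio* $\alpha$ if $\mathrm{OPT}\le\alpha\,\mathbb E\sum_t a_t$ on every sequence. Write $k=1/c_0=\tau/B$. We study

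$$
\alpha_H=\sup_{\text{finite }G\subseteq H}\ \inf\{\alpha:\text{ some arbitrator for }G\text{ has ratio }\alpha\},
$$

which depends on $k$ and $B$.

**Assumption 1.** *The numbers $k$ and $B$ are integers and $B\ge k\ge2$.*

We always have $\alpha_H\le k$. Indeed, the arbitrator can draw a random residue modulo $k$ and accept only at those times. This ignores the costs entirely, and the question is when one can do substantially better.

Throughout, $c$ and $C$ are positive absolute constants. Costs are *binary* if they take values in $\{0,1\}$. We identify binary cost functions with subsets of $X$.

## Existing work

Kveton et al. (2008a; 2008b) bound regret and violations relative to experts that are already nearly feasible. Liakopoulos et al. (2019) restrict the benchmark to actions that are feasible on every window. Hosseini, Abbasi-Yadkori, and Vakili (2026) enforce window constraints exactly in stochastic linear bandits. We instead measure the reward lost in making an adversarial sequence feasible.

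Problem (1) is a packing problem. Exponential prices give a ratio of $O(\log m)$ for binary costs and large budgets, and this is optimal in terms of $m$ alone (Awerbuch, Azar, & Plotkin 1993; Buchbinder & Naor 2009). For budgets over the whole horizon, adversarial guarantees involve $\log m$ (Kesselheim & Singla 2020) or the factor $1/c_0$ (Castiglioni, Celli, & Kroer 2022; Balseiro, Lu, & Mirrokni 2023).

Structure in the constraints has also been exploited. Kesselheim, Molinaro, and Singla (2024) give an analytic sufficient condition for packing under a norm constraint. Even and Smorodinsky (2014) relate online hitting sets to colorings for certain set systems. We know of no earlier necessary and sufficient condition for packing over a class of constraints.

Several of our ideas have precedents.

- The dimension is a fractional version of the tree property and dividing rank of Shelah (1980). Finite VC and Littlestone dimension correspond to two other notions of model theory (Chase & Freitag 2019).
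- The arbitrator combines exponential prices with the rank argument of Littlestone (1988) and the version-space experts of Ben-David, Pál, and Shalev-Shwartz (2009).
- Example 1 is a standard construction for online independent sets. The product in Lemma 4 follows the method of Bartal, Fiat, and Leonardi (2006).

## Arbitration with many constraints

We first describe a pattern of constraints that defeats every arbitrator. We then show that, for binary costs, it is the only obstruction to a logarithmic ratio.

### An illustrative example

Our lower bounds hide one constraint that makes every proposal look expensive when it arrives.

**Lemma 1.** *Consider a random sequence of at most $\tau$ proposals and a random $h\in G$. Suppose that $\mathbb E[h(x_t)\mid x_1,\dots,x_t]\ge p>0$ for all $t$. Then every arbitrator accepts at most $B/p$ proposals in expectation, and its ratio is at least $p\,\mathbb E[\mathrm{OPT}]/B$.*

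**Proof:** The sequence fits in one window. The decision $a_t$ depends only on $x_1,\dots,x_t$ and independent randomness. Hence $B\ge\mathbb E\sum_t a_th(x_t)\ge p\,\mathbb E\sum_t a_t$. ∎

The same argument explains why costs must be seen in advance. Take one constraint whose costs are independent fair bits, revealed after each decision. Over $\tau$ steps, an arbitrator accepts at most $2B$ proposals in expectation, whereas $\mathbb E[\mathrm{OPT}]\ge\tau/2$.

**Example 1.** Take a complete binary tree of depth $n$. An *ancestor pattern* of depth $n$ has a proposal $x_v$ for each non-root node $v$ and a constraint $h_\ell$ for each leaf $\ell$. We require $h_\ell(x_v)=1$ if $v$ is on the path from the root to $\ell$, and $h_\ell(x_v)=0$ otherwise.

Let $n=\lfloor k/2\rfloor$. The opponent starts at the root. It proposes the left child $B$ times and the right child $B$ times, moves to a uniformly random child, and repeats. The hidden constraint is the one at the final leaf, so Lemma 1 applies with $p=1/2$.

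No path contains two of the $n$ abandoned children. All their copies can therefore be accepted offline, and $\mathrm{OPT}\ge nB$. The ratio is at least $n/2\ge(k-1)/4$.

Ancestor patterns have VC dimension one. Finite VC dimension is therefore not sufficient for arbitration.

### Dividing dimension

A *batch* is a finitely supported probability distribution $\mu$ on $X$. It is *$s$-spread* for $G$ if $\mathbb E_{x\sim\mu}h(x)\le1/s$ for every $h\in G$.

An *$(s,n)$-tree for $G$ at scale $\gamma\in(0,1]$* is a rooted tree, with all leaves at depth $n$, that has two properties.

1. Each internal node carries a batch that is $s$-spread for $G$. The node has one child for each point in the support of the batch, labeled by that point.
2. Each root-to-leaf path is *covered* by some $h\in G$, meaning that $h(x)\ge\gamma$ for all labels $x$ on the path.

Thus siblings spread their cost over many constraints, while each path concentrates its cost on one. An $(s,n)$-tree yields an $(s',n')$-tree whenever $s'\le s$ and $n'\le n$.

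The *dividing dimension* $d_\gamma$ of $H$ is the supremum of the integers $d\ge1$ such that some finite $G\subseteq H$ has a $(d,d)$-tree at scale $\gamma$. It is zero if there is no such integer. For binary costs the scale is irrelevant, and we write $d$.

**Theorem 1.** *Under Assumption 1, the following hold for every class $H$.*

*(a) For every $\gamma\in(0,1]$, we have $\alpha_H\le C\big(\gamma k+(d_\gamma+1)^2\log k\big)$.*

*(b) If $d_\gamma=\infty$, then $\alpha_H\ge\gamma k/18$.*

*(c) If the costs are binary, then*

$$
c\,\min\{d,k\}^{1/5}\ \le\ \alpha_H\ \le\ C(d+1)^2\log k .
$$

*Moreover, $d=\infty$ if and only if $H$ contains ancestor patterns of every depth. In that case $\alpha_H\ge(k-1)/4$.*

By (a) and (b), $\alpha_H=o(k)$ as $k\to\infty$ if and only if $d_\gamma<\infty$ for all $\gamma>0$. By (c), no binary class has a growth rate strictly between $\log k$ and $k$. The next two subsections prove the theorem.

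### Arbitration by pricing

Fix $G$ and $\gamma$, and suppose that $G$ has no $(s,n)$-tree at scale $\gamma$.

For nonempty $V\subseteq G$, consider trees whose batches are $s$-spread for all of $G$ and whose paths are each covered by a member of $V$. Let $\operatorname{rank}(V)$ be the largest depth of such a tree, and put $\operatorname{rank}(\emptyset)=-1$. The rank is monotone in $V$. For nonempty $V$, it lies in $\{0,\dots,n-1\}$. Define

$$
V_x=\{h\in V:h(x)\ge\gamma\},\qquad\operatorname{core}(V)=\{x\in X:\operatorname{rank}(V_x)=\operatorname{rank}(V)\}.
$$

However large $V$ is, the offline solution can take little from its core.

**Lemma 2.** *Let $V\ne\emptyset$. If $o_1,\dots,o_N\in\operatorname{core}(V)$ satisfy $\sum_ih(o_i)\le B$ for all $h\in G$, then $N<sB$.*

**Proof:** Suppose that $N\ge sB$. Then the empirical distribution of the $o_i$ is $s$-spread. Place it at a root. Below each child $x$, attach a tree that witnesses $\operatorname{rank}(V_x)=\operatorname{rank}(V)$. Every path through $x$ is covered by a member of $V_x\subseteq V$. The resulting tree has depth $\operatorname{rank}(V)+1$, a contradiction. ∎

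Our arbitrator (Figure 1) puts prices on cores. When it accepts a proposal in the core of $V$, that core becomes more expensive. When it accepts a proposal outside the core, it gives a small weight to a set of lower rank. The parameters are

$$
w_0=\frac1{6W},\qquad\lambda=16\ln(20W\theta)+16n\ln(16nk),\qquad\eta=\frac\lambda B. \tag{2}
$$

Here $W=\theta=1$. Larger values are used only in Proposition 4.

```
Inputs:
  a proposal x at time t
  weights w(V) of the nonempty sets V ⊆ G
    (time is cut into blocks of τ steps; each block starts
     with w(G) = w0 and all other weights equal to zero)

Algorithm:
  p_t(x) = sum of w(V) over all V with x ∈ core(V)
  if p_t(x) < 1 and this block has fewer than ⌊B/(4γ)⌋ acceptances
    accept x
    for all V simultaneously, using the old weights:
      if x ∈ core(V)       add η·w(V) to w(V)
      else if V_x ≠ ∅      add w(V)/τ to w(V_x)
  else
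    play the safe action

Outputs:
  a decision and updated weights
```

*Figure 1: The pricing arbitrator.*

**Lemma 3.** *Let $W,\theta\ge1$ and $\lambda\le B\le\tau\le kB$. Suppose that any rule accepts proposals during one block, at most one per step and each at a price of at most $\theta$. Let the weights be updated as in Figure 1, and let $P$ be the total price of the accepted proposals. Then:*

*(i) Each $h\in G$ has $h(x)\ge\gamma$ on at most $B/4$ accepted proposals.*

*(ii) Let $I$ be a set of steps in the block. If proposals $(o_t)_{t\in I}$ satisfy $\sum_{t\in I}h(o_t)\le B$ for all $h\in G$, then*

$$
\sum_{t\in I}p_t(o_t)\le\frac{|I|}{2W}+3s\lambda P .
$$

**Proof:** An acceptance at price $p$ raises the total weight from $\phi$ to at most $(1+1/\tau)\phi+\eta p$. There are at most $\tau$ acceptances, so the final total weight $\Phi$ satisfies

$$
\Phi\le e\,(w_0+\eta P). \tag{3}
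$$

For (i), let $K=\eta\tau$, so that $1\le K\le\lambda k$. Fix $h$ and define

$$
\Psi=\sum_{V\ni h}w(V)\,K^{-\operatorname{rank}(V)} .
$$

This potential never decreases. It starts at no less than $w_0K^{-(n-1)}$ and ends at no more than $\Phi$.

Suppose that $x$ is accepted and $h(x)\ge\gamma$. Consider any $V\ni h$. If $x\in\operatorname{core}(V)$, the update for $V$ adds $\eta\,w(V)K^{-\operatorname{rank}(V)}$ to $\Psi$. Otherwise $h\in V_x$ and $\operatorname{rank}(V_x)\le\operatorname{rank}(V)-1$, so the update adds at least

$$
\frac{w(V)}{\tau}K^{1-\operatorname{rank}(V)}=\eta\,w(V)K^{-\operatorname{rank}(V)} .
$$

Hence $\Psi$ grows by a factor of at least $1+\eta$. If this happens $N$ times, then (3) and $P\le\theta\tau$ give

$$
(1+\eta)^N\le eK^{n-1}(1+6W\theta K)\le20W\theta K^n .
$$

The inequality $\ln z\le z$, applied to $z=\lambda/(16n)$, gives $n\ln K\le\lambda/16+n\ln(16nk)$. By (2), it follows that $N\ln(1+\eta)\le\lambda/8$. Since $\eta\le1$, we have $\ln(1+\eta)\ge\eta/2$. Therefore $N\le B/4$.

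For (ii), recall that weights only increase within a block. By Lemma 2, each core contains $o_t$ for at most $\min\{|I|,sB\}$ steps $t\in I$. Hence

$$
\sum_{t\in I}p_t(o_t)\le\Phi\min\{|I|,sB\}\le ew_0|I|+e\eta sBP\le\frac{|I|}{2W}+3s\lambda P.\qquad∎
$$

**Proposition 1.** *Suppose that $G$ has no $(s,n)$-tree at scale $\gamma$ and that $B\ge\lambda$. Then the pricing arbitrator violates no constraint, and its ratio is at most $\max\{8\gamma k,\ 2+6s\lambda\}$.*

**Proof:** Fix $h$ and a block. By Lemma 3(i), accepted proposals with $h(x)\ge\gamma$ cost at most $B/4$ in total. By the cap on acceptances, the others also cost at most $B/4$. A window meets at most two blocks, so all constraints hold.

Let $A$ and $O$ be the numbers of online and offline acceptances in the block. If the cap is reached, then $A\ge B/(8\gamma)$, and so $O\le\tau\le8\gamma kA$.

Otherwise every overridden proposal had a price of at least one, and $P\le A$. Lemma 3(ii), applied to the offline acceptances, gives $O\le A+O/2+3s\lambda A$. We rearrange and sum over blocks. ∎

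To obtain Theorem 1(a), take $s=n=d_\gamma+1$. If $n>k$, the trivial ratio $k$ suffices. Otherwise $\lambda=O(n\log k)$. If $B\ge\lambda$, we apply Proposition 1. If $B<\lambda$, then $k<\lambda$ by Assumption 1, and the trivial ratio suffices again. The upper bound in (c) follows by taking $\gamma=1/(4k)$.

### Lower bounds

We first extract the structure of Example 1 from a tree with very spread batches.

**Proposition 2.** *If $d_\gamma=\infty$, then $\alpha_H\ge\gamma k/18$. If the costs are also binary, then $H$ contains ancestor patterns of every depth.*

**Proof:** Fix $n$ and take an $(s,n)$-tree with $s\ge2^{2n+2}$. Fix a covering constraint for each of its leaves.

We map the complete binary tree of depth $n$ into this tree at random. The root maps to the root. If $v$ maps to $u$, the two children of $v$ map to independent draws from the batch at $u$. Each non-root binary node $v$ thus receives a label $x_v$, and each binary leaf $\ell$ receives a constraint $h_\ell$. If $v$ is on the path to $\ell$, then $h_\ell(x_v)\ge\gamma$.

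Suppose that $v$ is not on the path to $\ell$. Condition on the images of that path and of the strict ancestors of $v$. This fixes $h_\ell$, while $x_v$ is still a draw from an $s$-spread batch. Hence $\mathbb E\,h_\ell(x_v)\le1/s$. There are at most $2^{2n+1}$ such pairs, so some outcome satisfies

$$
\sum_\ell\ \sum_{v\text{ not on the path to }\ell}h_\ell(x_v)\le\frac12 . \tag{4}
$$

For binary costs this sum is zero, and we have an ancestor pattern.

For general costs, take $n=\lfloor k/2\rfloor\ge k/3$. Impose only the constraints $h_\ell$ and run the opponent of Example 1. Lemma 1 applies with $p=\gamma/2$. By (4), one copy of each abandoned child costs at most $3/2$ in total under any $h_\ell$. Hence $\mathrm{OPT}\ge n\lfloor B/2\rfloor\ge kB/9$, and the ratio is at least $\gamma k/18$. ∎

This proves Theorem 1(b). For binary costs, ancestor patterns of every depth give $\alpha_H\ge(k-1)/4$ for all $k$. By the upper bound, this forces $d=\infty$. So the equivalence in (c) holds as well.

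It remains to prove the polynomial lower bound in (c). We use two constructions, for large and small VC dimension.

**Lemma 4.** *If a binary class $H$ shatters $14^j$ points and $k\ge6^j$, then $\alpha_H\ge2^j$.*

**Proof:** By induction on $j$, we construct a set system on $14^j$ points, a random sequence of $6^j$ distinct points, and a hidden set in the system. They have two properties.

1. Given the sequence up to and including any point, that point belongs to the hidden set with probability $2^{-j}$.
2. The sequence always contains $4^j$ points, no two of which lie in a common set.

For $j=0$, take one point and the set containing it.

For the induction step, attach a copy of the previous system to each of the 14 non-root nodes of a binary tree of depth three. A new set is formed by choosing a root-to-leaf path and taking the union of one set from each copy on that path.

Walk down the tree at random, as in Example 1. For each of the six children offered, present an independent copy of the previous sequence. The new hidden set is the union of the hidden sets of the three copies on the final path.

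While a child is being presented, it lies on the final path with conditional probability $1/2$, independently of its own copy. This proves the first property. No path contains two of the following four nodes: the three abandoned children and the final leaf. Taking $4^{j-1}$ points from each of their copies proves the second property.

Realize the system on the shattered points, and repeat every proposal $B$ times. The sequence has length $6^jB\le\tau$, and $\mathrm{OPT}\ge4^jB$. Lemma 1 with $p=2^{-j}$ completes the proof. ∎

**Lemma 5.** *Suppose that a finite binary $G\subseteq H$ has VC dimension $v$ and an $(n,n)$-tree, where $1\le n\le k/2$. Then*

$$
\alpha_H\ge\frac{n}{8+32v\ln(n+1)} .
$$

**Proof:** At each node, the opponent draws two independent points from the batch and proposes each $B$ times. It then descends to one of them, chosen by a fair coin. The hidden constraint covers the final path, so Lemma 1 applies with $p=1/2$.

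Condition on the final path. The abandoned points $y_1,\dots,y_n$ are then independent draws from $n$-spread batches. Thus $\sum_i\mathbb E\,h(y_i)\le1$ for every $h\in G$. Let $Z=\max_{h\in G}\sum_ih(y_i)$.

We use two standard facts (Shalev-Shwartz & Ben-David 2014). By Sauer's lemma, there are at most $(n+1)^v$ vectors $(h(y_i))_{i\le n}$. By Massart's lemma, $M$ vectors $z$ of Euclidean norm at most $R$ satisfy $\mathbb E\max_z\sum_i\varepsilon_iz_i\le R\sqrt{2\ln M}$ for independent random signs $\varepsilon_i$. Our vectors have norm at most $\sqrt Z$. Symmetrization and Jensen's inequality give

$$
\mathbb EZ\le1+2\,\mathbb E\max_{h\in G}\sum_i\varepsilon_ih(y_i)\le1+2\sqrt{2v\ln(n+1)\,\mathbb EZ}\le1+\tfrac12\mathbb EZ+4v\ln(n+1).
$$

Hence $\mathbb EZ\le2+8v\ln(n+1)$.

Every label lies in some constraint, so $1\le Z\le n\le B$. The offline solution can accept $\lfloor B/Z\rfloor\ge B/(2Z)$ copies of each $y_i$. By Jensen's inequality, $\mathbb E[\mathrm{OPT}]\ge nB/(2\,\mathbb EZ)$. The claim follows from Lemma 1. ∎

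We now finish the proof of Theorem 1(c). Assume $d\ge1$ and let $n=\min\{d,\lfloor k/2\rfloor\}\ge\min\{d,k\}/3$. Take a finite $G\subseteq H$ with an $(n,n)$-tree, and let $v$ be its VC dimension.

- If $v<n^{0.78}$, Lemma 5 gives $\alpha_H=\Omega(n^{0.22}/\ln(n+1))=\Omega(n^{1/5})$.
- Otherwise, apply Lemma 4 with $j=\lfloor0.78\log_{14}n\rfloor$. Since $0.78\log_{14}2>1/5$, it gives $\alpha_H\ge n^{1/5}/2$. ∎

### Classes of finite Littlestone dimension

The Littlestone dimension of a binary class equals the optimal deterministic mistake bound for predicting its members online (Littlestone 1988). In terms of this parameter, our bound is tight.

**Proposition 3.** *Under Assumption 1, every binary class of Littlestone dimension at most $L$, where $L\ge1$, has $\alpha_H\le CL\log k$. If $L\ge2$ and $k\ge64L^3$, some such class has $\alpha_H\ge(L\log_2k)/12$.*

**Proof:** We use the following known result. Over $n\ge L$ rounds of binary prediction, some predictor has expected regret at most $\sqrt{nL\ln(en/L)/2}$ with respect to $H$. It runs exponential weights on the at most $(en/L)^L$ experts of Ben-David, Pál, and Shalev-Shwartz (2009).

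Suppose that a $(2,n)$-tree exists. At each node, draw $x$ and $x'$ independently from the batch. Present $x$ to the predictor, and label it with a fair coin. Descend to $x$ if the label is one, and to $x'$ otherwise. The predictor makes $n/2$ mistakes in expectation.

The constraint covering the final path is correct whenever the label is one. When the label is zero, $x$ is still a draw from a 2-spread batch after conditioning on the final path. That constraint therefore makes at most $n/4$ mistakes in expectation.

The regret bound now gives $n/L\le8\ln(en/L)$, which fails for $n=38L$. So there is no $(2,38L)$-tree. The upper bound follows from Proposition 1 with $\gamma=1/(4k)$. As before, we use the trivial ratio when $n>k$ or $B<\lambda$.

For the lower bound, let $q=2^a$ be the largest power of two with $2q^2\le k$, and let $D=(L-1)a$. Then $q>\sqrt{k/8}$. Since $\log_2q\le2q^{1/3}$, we have $q/a\ge k^{1/3}/4\ge L$. Thus $D\le q$, and we can fix distinct $z_1,\dots,z_D\in\mathbb F_q$.

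The constraints are indexed by polynomials $f$ over $\mathbb F_q$ of degree less than $L$. Encode the nonconstant coefficients of $f$ as a string of $D$ bits. A proposal is a pair $(u,y)$, where $u$ is a bit string of length $i\in\{1,\dots,D\}$ and $y\in\mathbb F_q$. It belongs to the constraint $f$ if $u$ is a prefix of the string of $f$ and $f(z_i)=y$.

Each constraint contains exactly one proposal of each length. Consider a predictor that answers one only on proposals already seen to be positive. Each of its mistakes reveals $f$ at a new point, and $L$ mistakes determine $f$. Hence the Littlestone dimension is at most $L$.

The opponent draws $f$ uniformly. In phase $i=1,\dots,D$, it takes both one-bit extensions $u$ of the first $i-1$ bits of $f$. It proposes all $2q$ pairs $(u,y)$ in a fixed order, each $B$ times. The total length is $2qDB\le\tau$. The constant coefficient of $f$ is uniform and independent of the string, so Lemma 1 applies with $p=1/(2q)$.

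Consider the $qD$ distinct proposals whose last bit disagrees with the string of $f$. Every constraint contains at most one of them, so $\mathrm{OPT}\ge qDB$. The ratio is therefore at least $D/2$. Finally, $L-1\ge L/2$ and $a\ge(\log_2k)/3$. ∎

### Several actions, rewards, and windows

The same prices solve a broader problem. At time $t$, the agent sees a finite menu of proposals, such as the suggestions of a pool of experts, with rewards $r_t(x)\in[1,\theta]$. It chooses one of them or the safe action, which earns nothing. The constraints form $W$ groups, and group $G_j$ has its own window $\tau_j$ and budget $B_j$.

**Proposition 4.** *Suppose that the costs are binary and that no $G_j$ has an $(s,n)$-tree. Suppose also that $\lambda\le B_j\le\tau_j\le kB_j$ for every $j$, with $\lambda$ as in (2). Then a deterministic online policy violates no constraint and has ratio*

$$
2+6s\lambda=O\big(s\,[\,n\log(nk)+\log(W\theta)\,]\big)
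$$

*against the best feasible sequence of choices.*

**Proof:** Keep separate weights for each group, with blocks of length $\tau_j$ and rate $\lambda/B_j$. Let $p_t(x)$ be the sum of the $W$ prices. Choose the proposal that maximizes $r_t(x)-p_t(x)$ if this value is positive, and update all groups. Otherwise play the safe action. Accepted prices are below $\theta$, so Lemma 3(i) gives feasibility.

Let $A$ and $O$ be the online and offline rewards, and let $o_t$ be the offline choices. At each step, $r_t(o_t)-p_t(o_t)$ is at most the online reward. Hence $O\le A+\sum_tp_t(o_t)$.

The offline solution makes at most $O$ choices, and the accepted prices sum to at most $A$. Summing Lemma 3(ii) over all groups and blocks gives $\sum_tp_t(o_t)\le O/2+3s\lambda A$. The claim follows by rearranging. ∎

## Group quotas

We now apply the characterization to quotas. Each proposal has numerical attributes, and each constraint limits the rate of acceptances within one group of proposals.

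**Proposition 5.** *Under Assumption 1, the following hold.*

*(a) If the groups are unions of at most $j$ intervals on the line, then $\alpha_H\le Cj^2\log k$.*

*(b) If $H$ is the class of axis-parallel rectangles, or of halfplanes, then $\alpha_H\ge(k-1)/4$.*

*(c) Suppose that an arbitrator uses only $\tau$, $B$ and the cost vectors $(h(x_t))_{h\in G}$ seen so far. Then its worst-case ratio on unions of two intervals is at least $(k-1)/4$.*

**Proof:** For (a), call two points *linked* if some $h\in G$ contains the segment between them. Fix a point $x$ and an $s$-spread batch. The support points linked to $x$ on one side of $x$ all lie in a single constraint, namely one that links the farthest of them. So the points linked to $x$ have mass at most $2/s$.

In a $(2j+1,j+1)$-tree, we could therefore descend along $j+1$ pairwise unlinked labels. No union of $j$ intervals in $G$ covers them. Hence $d\le2j$, and Theorem 1(c) applies.

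For (b), number the leaves of a binary tree $1,\dots,2^n$ from left to right. The leaves below a node form a range $[a,b]$. The point $(a,b)$ lies in the rectangle $[1,\ell]\times[\ell,2^n]$ exactly when $a\le\ell\le b$. The point $(a+b,ab)$ lies in the halfplane $\{(y,z):\ell^2-y\ell+z\le0\}$ under the same condition. Both classes thus contain all ancestor patterns.

For (c), run Example 1. For each outcome, place the nodes of the final path at $1,\dots,n$, and place the child abandoned at depth $i$ at $n+i$. A constraint whose leaf departs from the path at depth $i$ becomes $[1,i-1]\cup\{n+i\}$. The remaining constraint becomes $[1,n]$. Enlarging the intervals slightly makes all constraints distinct.

The cost vectors are exactly those of Example 1. On some outcome, the arbitrator therefore accepts at most $2B$ proposals in expectation, while $\mathrm{OPT}\ge nB$. ∎

Part (c) covers greedy arbitration and the usual exponential-price algorithms. On unions of two intervals, their ratio is $\Omega(1/c_0)$, while ours is $O(\log(1/c_0))$. The difference is that cores take account of proposals that have not yet appeared.

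These results also locate the dividing dimension among the classical ones. Finite Littlestone dimension implies finite $d$ by the proof of Proposition 3, and intervals show that the converse fails. Finite $d$ implies finite VC dimension, because large shattered sets contain deep ancestor patterns. Example 1 shows that this converse fails too.

## Conclusions

We have characterized the classes of sliding-window constraints that admit nontrivial arbitration, for long windows and costs seen before each decision. For binary costs, the ratio is at most logarithmic in $1/c_0$ regardless of the number of constraints, unless the class contains arbitrarily deep ancestor patterns. If it does, ignoring the costs is optimal up to a constant factor.

Two questions remain open. First, our general bounds determine the dependence on $d$ only up to a polynomial. They are tight up to constants for infinite $d$ and, when $c_0$ is small, for the worst classes of a given Littlestone dimension. Second, our arbitrator has to compute ranks, and we make no claim that this can be done efficiently for general classes.
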